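# Learning probabilities from smooth random observables: a variational formula for maximum entropy and its competitors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A distribution over $N$ spins is to be inferred from the exact averages of $M$ random observables. Obuchi, Cocco and Monasson treated observables with independent values at different configurations, and left the correlated case open. We study Gaussian observables whose covariance is a power series in the overlap with non-negative coefficients. For any positive target of extensive entropy, and any strength of the entropic bias, we reduce the problem to a deterministic concave program. The reduction is asymptotically exact when almost all the variance comes from powers at least $k\to\infty$ and $\log M=o(k\log(N/k))$. This includes polynomial $M$ for every correlation length $1\ll\ell\ll N$. For a fixed non-polynomial covariance and polynomial $M$, it gives the number of observables needed by maximum entropy up to a constant factor. If all powers are present and decay rapidly, this number is of order $N^r$ for bounded-degree Gibbs targets with extensively many $r$-body interactions and none of higher order, at any fixed temperature. For independent spins and $\sqrt N\ll\ell\ll N$ we compute the generalization error. The center of mass of the version space undergoes a phase transition. Unless the spins are very strongly polarized, it is more accurate than maximum entropy below an explicit number of observables, and less accurate above.

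## 1 Introduction

A distribution over $N$ binary variables has $2^N$ unknown entries, whereas an experiment gives access to a modest number of averages. The distributions reproducing those averages form a huge convex set, the version space, and some rule is needed to pick one of them. The usual rule is the maximum entropy (ME) principle [1]. Two questions come with it. How many averages does it need? Does it do better than the other distributions that fit the same data?

Obuchi, Cocco and Monasson [2] turned these questions into a statistical mechanics problem. They drew the observables at random and weighted the version space by $e^{\Gamma S}$, where $S$ is the entropy. Their replica calculation shows that exponentially many observables are needed and that, to leading exponential order, the error does not depend on $\Gamma$. It relies on the values of an observable being independent from one configuration to the next, which no physical observable satisfies. They asked how the number of observables depends on their smoothness and on that of the target, whether phase transitions survive, and whether the entropic bias then becomes useful. Preliminary results [3] and a study of small groups of retinal neurons [4] suggest that the bias does help. ME models built on random smooth functions have since been applied to large neural recordings [5].

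Here we treat correlated Gaussian observables rigorously. We assume no structure for the target beyond positivity and extensive entropy. Our main theorem bounds the problem from both sides by one concave program, evaluated at $M$ and at $M/\tau$. The number $\tau$ is the fraction of the variance carried by terms of sufficiently high order in the spins. When $\tau\to1$ the program is exact, and when $\tau$ stays of order one it locates learning up to a constant factor in $M$. The theorem requires an upper bound on $M$, which allows any polynomial growth.

Two applications answer the questions of [2]. For a fixed, generic smooth covariance, ME learns local $r$-body interactions from order $N^r$ observables and no fewer. For the independent spin model of [2], with correlation length between $\sqrt N$ and $N$, we obtain the error for all biases. A phase transition is present, and the bias can help or harm depending on $M$.

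Several ingredients are borrowed. We use Gordon's comparison inequality [6] in the form of [7], and an exponential representation of volumes due to Barvinok and Hartigan [8], see also [9]. The shape of the program recalls Derrida's random energy model [10]. Upper bounds on the number of random features are classical [11], and the thresholds $N^r$ are known for least-squares regression [12]. The main difficulty here is the converse: one must produce distributions of high entropy that satisfy all constraints exactly, with logarithmic reweightings of order $N$ around an arbitrary measure. We do so by splitting that measure into sub-Gaussian pieces, in the spirit of the decompositions of Austin [13] and Eldan [14]. We then expand the observable around the mean of each piece, as is done for spin glass Hamiltonians [15].

Definitions are given in sec. 2 and the results are stated in sec. 3. The main theorem is proved in sec. 4 and the Appendix. The applications are worked out in sec. 5, and sec. 6 concludes.

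## 2 Definitions and notations

### 2.1 Target and observables

Configurations are $s\in\{\pm1\}^N$. We write $n=2^N$, $s_I=\prod_{i\in I}s_i$, and $U$ for the uniform distribution. The target $\hat p$ has positive entries throughout. For any non-negative vector, $S(p)=-\sum_sp_s\log p_s$.

The observables $v^1,\dots,v^M$ are independent centered Gaussian vectors with covariance
$$K(s,t)=\xi(s\cdot t/N),\qquad \xi(x)=\sum_{j\ge0}c_jx^j,\qquad c_j\ge0,\qquad\sum_jc_j=1 .$$
Thus $c_j$ is the variance carried by products of $j$ spins. We set $\tau_k=\sum_{j\ge k}c_j$. The function $\xi$ may depend on $N$.

The main example is $K=e^{-d(s,t)/\ell}$, where $d$ is the Hamming distance and $\ell$ is the correlation length. It corresponds to $\xi(x)=e^{\kappa(x-1)}$ with $\kappa=N/2\ell$. The ensemble of [2] is the limit $\ell\to0$.

The covariance defines a seminorm,
$$\|f\|^2=\sum_{s,t}f_sK(s,t)f_t=\sum_jc_j\,\mathbb E\Big(\sum_s f_s\,s_{i_1}\cdots s_{i_j}\Big)^2\le\Big(\sum_s|f_s|\Big)^2, \tag{1}$$
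where the indices $i_1,\dots,i_j$ are independent and uniform.

### 2.2 Version space and entropic bias

The version space $\mathcal V$ is the set of distributions $p$ with $v^\mu\cdot(p-\hat p)=0$ for all $\mu$. Its elements are called admissible. For $0\le\Gamma<\infty$, let $p^\Gamma$ be the center of mass of $\mathcal V$ under the density proportional to $e^{\Gamma S(p)}$. Let $p^\infty=p^{\rm ME}$ be the admissible distribution of largest entropy $S_{\rm ME}$.

We use two measures of error. The first is the mean squared error on a new observable,
$$R=\|p^\Gamma-\hat p\|^2 .$$
The second is the divergence ${\rm KL}(\hat p\,\|\,p^{\rm ME})$, which equals $S_{\rm ME}-S(\hat p)$ by the Pythagorean identity [16].

It is convenient to put $\lambda=\Gamma N/(n+\Gamma N)\in[0,1]$ and
$$F(p)=(1-\lambda)B(p)+\frac\lambda NS(p),\qquad B(p)=\frac1n\sum_s\log(np_s).$$
Terms with the factor $1-\lambda$ are omitted when $\lambda=1$. We shall see that $p^\Gamma$ is very close to a near-maximizer of $F$ on $\mathcal V$.

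### 2.3 Trial states

A trial state $T=(b,q,x)$ consists of three non-negative vectors such that $p=b+q$ is a distribution and
$$x_s^2\le2\log(1/q_s)\quad\text{for all }s. \tag{2}$$
Its gain and its value are
$$G(T)=\sum_sq_sx_s,\qquad \mathcal F(T)=(1-\lambda)B(b)+\frac\lambda N\Big[S(b)+S(q)-\frac12\sum_sq_sx_s^2\Big]. \tag{3}$$
We call $T$ $M$-feasible if $\sqrt M\,\|p-\hat p\|\le G(T)$, and define
$$\Phi(M)=\sup\{\mathcal F(T):\ T\text{ is }M\text{-feasible}\}.$$
This program involves no randomness, and it is concave in the variables $(b_s,q_s,q_sx_s)$.

Its meaning is as follows. The distribution $p$ misses the measured averages by a vector of length about $\sqrt M\|p-\hat p\|$. To make up for this, the weight $q_s$ is moved onto rare configurations where a suitable combination of the observables exceeds its mean by $x_s$ standard deviations. This costs an entropy $x_s^2/2$, and (2) says that the available entropy cannot be exceeded. The bulk $b$ is left in place.

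## 3 Overview of results

### 3.1 The variational formula

**Theorem 1.** *For every $\varepsilon\in(0,1)$ there is a constant $A$ with the following property. Suppose that $S(\hat p)\ge\varepsilon N$ and that, for some integer $k$,*
$$A\le k\le N/2,\qquad\tau:=\tau_k\ge N^{-1/2},\qquad M\le(N/k)^{k/A}. \tag{4}$$
*Let $\Gamma\in[0,\infty]$ and $u:\{\pm1\}^N\to[0,1]$ be deterministic. With probability $1-o(1)$, uniformly in all these data:*

*(i) $\ \Phi(M/\tau)-\varepsilon\le\max_{\mathcal V}F\le\Phi(M)+\varepsilon$.*

*(ii) There is an $M$-feasible state $T$ with $\mathcal F(T)\ge\Phi(M/\tau)-\varepsilon$, such that $|u\cdot p^\Gamma-u\cdot p|\le\varepsilon$ and*
$$\sqrt M\|p-\hat p\|-\varepsilon\sqrt N\le\sqrt{MR}\le G(T)+\varepsilon\sqrt N .$$

We will also show that, for large $N$,
$$0\le\Phi(M)-\Phi(M/\tau)\le8(\tau^{-1/2}-1)/\varepsilon \tag{5}$$
whenever the right side is at most one. The formula is therefore asymptotically exact if $k\to\infty$, $k\le N/2$, $\tau_k\to1$ and $\log M=o(k\log(N/k))$. For a correlation length $1\ll\ell\ll N$ one may take $k=\lfloor\kappa/2\rfloor$, and every polynomial $M$ is then allowed.

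For $\Gamma=\infty$ the exact formula reads $S_{\rm ME}=N\Phi(M)+o(N)$. By the Cauchy–Schwarz inequality,
$$N\Phi(M)\le\max_p\Big[S(p)-\frac M2\|p-\hat p\|^2\Big]+\log2 .$$
The bound is attained up to $\log 2$ if the maximizer, with $b=0$ and $x_s=\sqrt M\|p-\hat p\|$, obeys (2). In that case exact fitting of random observables gives the same entropy as a quadratic penalty on all correlations.

### 3.2 The number of observables

Let $D(\sigma)=\min\{\|p-\hat p\|:S(p)\ge\sigma N\}$. This distance combines the smoothness of the observables with that of the target.

**Theorem 2.** *Fix $\varepsilon\in(0,1)$ and a function $\xi$ that is not a polynomial. There is $c>0$ such that, if $S(\hat p)\ge\varepsilon N$, $\sigma\le\log2$ and $M\le N^{1/\varepsilon}$, then with probability $1-o(1)$*
$$MD(\sigma)^2\ge2N\ \Rightarrow\ S_{\rm ME}<\sigma N,\qquad MD(\sigma)^2\le cN\ \Rightarrow\ S_{\rm ME}\ge(\sigma-\varepsilon)N .$$

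**Corollary 3.** *Fix $r\ge1$, a constant $C_0$, and $\xi$ with all $c_j>0$ and all derivatives finite at $1$. The following hold with probability $1-o(1)$.*

*(a) Let $\hat p\propto\exp\sum_{1\le|I|\le r}J_Is_I$, with $|J_I|\le C_0$ and each spin in at most $C_0$ nonzero terms. Suppose at least $N/C_0$ terms have $|I|=r$ and $|J_I|\ge1/C_0$. There are $c,C>0$ such that, for each fixed $\varepsilon>0$,*
$${\rm KL}(\hat p\,\|\,p^{\rm ME})\ge cN\ \text{ if }M\le cN^r,\qquad{\rm KL}(\hat p\,\|\,p^{\rm ME})\le\varepsilon N\ \text{ if }M\ge CN^r/\varepsilon^2 .$$

*(b) Let $\hat p$ be a product over clusters of at most $C_0$ spins, with all cluster probabilities at least $1/C_0$. If $N^r\ll M\ll N^{r+1}$, then $S_{\rm ME}=S_r+o(N)$. Here $S_r$ is the largest entropy compatible with all correlations of order at most $r$.*

No high-temperature condition is needed in (a). By (b), for cluster targets random smooth observables run through the usual hierarchy of independent, pairwise and higher-order entropies [17], one step for each power of $N$.

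### 3.3 Effects of the entropic bias

Consider independent spins with magnetization $m\in(0,1)$ and entropy per spin $\sigma_1$. Put $\sigma_0=\log2$ and $\Delta=\sigma_0-\sigma_1$. Let $K=e^{-d/\ell}$ with $\sqrt N\ll\ell\ll N$, and set
$$R_0=\frac{e^{-\kappa(1-m^2)}}{\kappa m^2},\qquad\Omega_1=\{s:|\bar s-m|\le\kappa^{-1/2}\},\qquad\bar s=\frac1N\sum_is_i .$$
We denote by $W$ the inverse of $y\mapsto ye^y$ on $[0,\infty)$.

**Theorem 4.** *In this setting, fix $\lambda\in[0,1]$ and let $MR_0/N\to a\in(0,\infty)$. Then, in probability,*
$$R/R_0\to y^2,\qquad p^\Gamma(\Omega_1)\to e^{-y}.$$
*Here $y$ is the unique optimal value of that variable in the problem*
$$\max\ (1-\lambda)\log w_b+\lambda\Big[\sigma_0-\Delta w_1-\tfrac12(w_0x_0^2+w_1x_1^2)\Big] \tag{6}$$
*over non-negative variables subject to*
$$w_b+w_0+w_1=1,\qquad x_i^2\le2\sigma_i,\qquad e^{-y}\le w_1,\qquad\sqrt a\,y\le w_0x_0+w_1x_1 .$$
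*For $\Gamma=0$,*
$$y=\max\Big\{W\Big(\sqrt{2\sigma_1/a}\Big),\ \log\frac{\sqrt{2\sigma_0}-\sqrt{2\sigma_1}}{\sqrt a}\Big\}. \tag{7}$$
*If $\Delta\le2e\sigma_1$, then $y=W(\Delta/a)$ for $\Gamma=\infty$. Under this condition the limiting error of ME is larger than that of the unbiased center of mass for $a<a_*$, and smaller for $a>a_*$, where*
$$a_*=\Delta^2/(2\sigma_1).$$

The two branches of (7) meet at $y=\sqrt{\sigma_1}/(\sqrt{\sigma_0}-\sqrt{\sigma_1})$, where the learning curve has a kink. This is a phase transition: the weight $w_0$ is positive for fewer observables and zero for more.

The ratio of the ME error to the unbiased one tends to $4$ as $a\to0$, and behaves as $a_*/a$ as $a\to\infty$. The field $H=0.5$ used in [2] satisfies $\Delta\le2e\sigma_1$ and gives $a_*\approx0.0106$.

## 4 Analytical calculations

Throughout this section the assumptions of Theorem 1 hold and $N$ is large. The symbols $o$, $O$ and their versions in probability $o_P$, $O_P$ are uniform once $\varepsilon$ and $A$ are fixed. We use repeatedly that $G(T)\le\sqrt{2S(q)}\le2\sqrt N$.

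### 4.1 Two preliminary lemmas

**Lemma 5.** *For any state $T$ and $0\le\theta\le1/2$ there is a state $T'$ with*
$$p'=(1-\theta)p+\theta\hat p,\qquad G(T')\ge(1-\theta)G(T)+\tfrac12\theta\varepsilon\sqrt N,\qquad\mathcal F(T')\ge\mathcal F(T)-2\theta .$$

*Proof.* Let $\omega_s=-\log\hat p_s$ and $\hat T=(0,\hat p,\sqrt{2\omega})$. Configurations with $\omega_s>2N$ contribute at most $1$ to $S(\hat p)$. The others have $\sqrt{2\omega_s}\ge\omega_s/\sqrt N$. Hence $G(\hat T)\ge\varepsilon\sqrt N/2$.

Mix $T$ and $\hat T$ in the variables $(b,q,qx)$. Condition (2) is preserved because $q\sqrt{2\log(1/q)}$ is concave. The bracket in (3) is concave, is at most $2N$, and vanishes at $\hat T$, so it drops by at most $2\theta N$. Finally $B(b)$ changes by $\log(1-\theta)\ge-2\theta$. ∎

Taking $\theta=4(\tau^{-1/2}-1)/\varepsilon$ proves (5). Also, the state $(wU,(1-w)\hat p,\sqrt{2\omega})$ with $w=1/(N\sqrt M)$ is $M/\tau$-feasible. As $\log M\le N/(eA)$, this gives
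$$\Phi(M/\tau)\ge-N/2. \tag{8}$$

Let $g$ be one more independent copy of the observables, and let $h$ be an independent standard Gaussian vector in $\mathbb R^M$. For a non-empty compact set $\mathcal C$ of distributions, put
$$\Psi(\mathcal C)=\max_{\pi\in\mathcal C}\big[g\cdot(\pi-\hat p)-|h|\,\|\pi-\hat p\|\big].$$
Note that $\mathbb E(|h|-\sqrt M)^2\le2$.

**Lemma 6.** *We have $\mathbb P(\mathcal C\cap\mathcal V\ne\emptyset)\le2\mathbb P(\Psi(\mathcal C)\ge0)$. If $\mathcal C$ is convex, then also $\mathbb P(\mathcal C\cap\mathcal V=\emptyset)\le2\mathbb P(\Psi(\mathcal C)\le0)$.*

*Proof.* Theorem II.1(i) of [7] states the following. For compact sets $X,Y$, and a matrix $\mathsf G$ and vectors $h,h'$ with independent standard Gaussian entries,
$$\mathbb P\Big(\min_{x\in X}\max_{y\in Y}y\cdot\mathsf Gx<c\Big)\le2\,\mathbb P\Big(\min_{x\in X}\max_{y\in Y}\big[|x|\,h\cdot y+|y|\,h'\cdot x\big]\le c\Big).$$
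The observables are the rows of $\mathsf GK^{1/2}$. For the first claim take $X=K^{1/2}(\mathcal C-\hat p)$, let $Y$ be the unit sphere, and let $c\downarrow0$.

If $\mathcal C$ is convex and misses $\mathcal V$, separation gives a unit vector $y$ with $\max_{x\in X}y\cdot\mathsf Gx<0$. Apply the inequality with $c=0$ and the roles of $X,Y$ exchanged. The min-max on the right is then at least $\Psi(\mathcal C)$. ∎

### 4.2 From admissible distributions to trial states

**Proposition 7.** *With probability $1-o(1)$, every $\pi\in\mathcal V$ with $F(\pi)\ge-N$ has an $M$-feasible state $T$ such that $\mathcal F(T)\ge F(\pi)-o(1)$, $u\cdot p=u\cdot\pi+o(1)$ and*
$$\sqrt M\|p-\hat p\|-o(\sqrt N)\le\sqrt M\|\pi-\hat p\|\le G(T)+o(\sqrt N).$$

*Proof.* Consider the non-empty cells
$$\mathcal C=\{\pi:\ F(\pi)\ge f,\ \ |u\cdot\pi-w|\le1/N,\ \ r\le\sqrt M\|\pi-\hat p\|\le r+1\}.$$
Here $f\in[-N,1]$ and $w\in[0,1]$ are multiples of $1/N$, and $r\in\{0,\dots,N\}$. The last upper bound is dropped when $r=N$. There are $O(N^4)$ cells, and each $\pi$ with $F(\pi)\ge-N$ lies in one with $f\ge F(\pi)-1/N$.

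The variable $\Psi(\mathcal C)$ is a $\sqrt8$-Lipschitz function of standard Gaussians. By Gaussian concentration and Lemma 6, with probability $1-o(1)$ the version space misses all cells with $\mathbb E\Psi(\mathcal C)<-N^{1/4}$.

Take any other cell, and let $\pi=\pi(g,h)$ now denote a measurable maximizer in $\Psi(\mathcal C)$. Then $\mathbb E\,g\cdot\pi\ge r-N^{1/4}-3$. Put $\pi_s^+=\pi_s\mathbf 1\{g_s>N^{1/4}\}$ and define
$$b_s=\mathbb E(\pi_s-\pi_s^+),\qquad q_s=\mathbb E\pi_s^+,\qquad q_sx_s=\mathbb E\,g_s\pi_s^+ ,$$
with $x_s=0$ if $q_s=0$.

Under the law with density $\pi_s^+/q_s$, the standard Gaussian $g_s$ has mean $x_s$. The relative entropy of that law is therefore at least $x_s^2/2$:
$$\tfrac12q_sx_s^2\le\mathbb E[\pi_s^+\log\pi_s^+]-q_s\log q_s .$$
Since $\pi_s^+\le1$, this proves (2). Summing over $s$, and applying Jensen's inequality to $\pi-\pi^+$, shows that $\mathbb ES(\pi)$ is at most the bracket in (3).

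Let $\vartheta=\mathbb P(g_s>N^{1/4})\le e^{-\sqrt N/2}$. Jensen's inequality on the event $g_s\le N^{1/4}$ gives
$$\mathbb EB(\pi)\le(1-\vartheta)B(b)+2\vartheta N .$$
As $(1-\lambda)\mathbb EB(\pi)\ge-N-1$, we conclude that $\mathcal F(T)\ge f-o(1)$.

Next, $G(T)\ge r-2N^{1/4}-3$, which forces $r<N$. Since $p=\mathbb E\pi$, convexity yields $\sqrt M\|p-\hat p\|\le r+1$ and $|u\cdot p-w|\le1/N$. Lemma 5 with $\theta=N^{-1/8}$ makes the state feasible and changes these estimates only by the allowed errors. ∎

### 4.3 From trial states to admissible distributions

**Proposition 8.** *If $A$ is large enough, then $\max_{\mathcal V}F\ge\Phi(M/\tau)-\varepsilon/2$ with probability $1-o(1)$.*

The proof uses the fact that every measure contains a sub-Gaussian piece of not too small weight.

**Lemma 9.** *For every distribution $\mu$ on $\{\pm1\}^N$ and $\delta>0$, there is a distribution $\nu\le e^{4\delta N}\mu$, with mean $\mathbf m$, such that for all unit vectors $e$ and all $y>0$,*
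$$\nu\big(|e\cdot(s-\mathbf m)|>y\big)\le2e^{-\delta y^2}.$$

*Proof.* Let $\mathbf m\in\mathbb R^N$ maximize $\log\mathbb E_\mu e^{2\delta\mathbf m\cdot s}-\delta|\mathbf m|^2$, and let $\nu\propto\mu\,e^{2\delta\mathbf m\cdot s}$. Stationarity says that $\mathbf m$ is the mean of $\nu$. Thus $|\mathbf m\cdot s|\le N$, which bounds the density. Comparing $\mathbf m$ with $\mathbf m\pm ye$ gives $\mathbb E_\nu \exp[\pm2\delta y\,e\cdot(s-\mathbf m)]\le \exp(\delta y^2)$. Apply Markov's inequality. ∎

*Proof of Proposition 8.* Put $\theta=\varepsilon/10$ and $\zeta=\theta\varepsilon/20$. Lemma 5, applied to a nearly optimal state, provides $T$ with
$$\mathcal F(T)\ge\Phi(M/\tau)-3\theta,\qquad\sqrt M\|p-\hat p\|\le\sqrt\tau\,\big(G(T)-10\zeta\sqrt N\big). \tag{9}$$
The set $\mathcal C=\{F\ge\Phi(M/\tau)-4\theta\}$ is compact and convex. By Lemma 6 it suffices to build, from $g$, an element of $\mathcal C$ showing that $\Psi(\mathcal C)>0$ with probability $1-o(1)$.

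**Step 1: thresholds.** On the set $E=\{s:q_s>0,\ x_s\ge2\zeta\sqrt N\}$ define
$$\bar x_s=\min(x_s,2\sqrt N)-\zeta\sqrt N,\qquad P_s=\mathbb P(g_s\ge\bar x_s)\ge\frac{e^{-\bar x_s^2/2}}{\sqrt{2\pi}\,(1+2\sqrt N)} .$$
We have $x_s^2-\bar x_s^2\ge3\zeta^2N$. By (2), the configurations with $x_s>2\sqrt N$ contribute at most $1$ to the gain. Therefore
$$q_s/P_s\le e^{-\zeta^2N},\qquad\sum_{s\in E}q_s\bar x_s\ge G(T)-2\zeta\sqrt N-1. \tag{10}$$

**Step 2: decomposition.** Put $\delta=\zeta^2/32$ and $w=\zeta e^{-4\delta N}$. Start from the restriction of $q$ to $E$. As long as the remaining mass is at least $\zeta$, apply Lemma 9 to the normalized remainder and subtract $w\nu$. The remainder stays non-negative. We obtain finitely many pieces $\nu^i$, and $w\sum_i\nu^i$ exhausts $q$ on $E$ up to a mass $\zeta$.

Choose $\eta=\eta(\zeta)\in(0,1/4)$ so that at most $e^{\zeta^2N/4}$ configurations lie within Euclidean distance $\eta\sqrt N$ of any given two-dimensional subspace. This is possible because the disc of radius $\sqrt N$ is covered by $(3/\eta)^2$ discs of radius $\eta\sqrt N$. Two such configurations projecting into the same small disc differ in at most $4\eta^2N$ spins. Since $\nu^i\le q/w$, (10) gives, for every piece and every such plane,
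$$\sum_{t\text{ within }\eta\sqrt N\text{ of the plane}}\nu_t^i/P_t\le e^{-\zeta^2N/2}. \tag{11}$$

**Step 3: the rough part of $g$ on one piece.** Fix a piece $\nu$ with mean $\mathbf m$, and let $\Pi$ be the orthogonal projection onto $\mathbf m^\perp$. Put $L=\lfloor\delta\eta^2k/2\rfloor$, which is large when $A$ is.

Represent $g_s=\sum_j\sqrt{c_j}\,\langle\mathbf w_j,(s/\sqrt N)^{\otimes j}\rangle$, with independent standard Gaussian tensors $\mathbf w_j$. Write $s=\Pi s+(s-\Pi s)$ in each factor. Let $g'$ collect the terms with at least $L$ factors $\Pi s$. These terms and the remaining ones involve orthogonal components of the tensors, so $g'$ and $g''=g-g'$ are independent. Moreover
$$\mathbb E\,g'_sg'_t=\sum_jc_j\sum_{l\ge L}\binom jl\Big(\frac{\Pi s\cdot\Pi t}N\Big)^l\Big(\frac{(s-\Pi s)\cdot(t-\Pi t)}N\Big)^{j-l}.$$

Call $s$ regular if $|\Pi s|>\eta\sqrt N$, and let $\nu^\circ$ be the restriction of $\nu$ to regular configurations. By (11) its mass is $1-o(1)$. For regular $s$ and large $A$,
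$${\rm Var}\,g'_s\ge\tau\,\mathbb P\big({\rm Bin}(k,\eta^2)\ge L\big)\ge(1-\zeta)^2\tau. \tag{12}$$
Let $r$ be the absolute cosine of the angle between $\Pi s$ and $\Pi t$. By Cauchy–Schwarz, the correlation coefficient $\rho$ of $g'_s$ and $g'_t$ obeys $|\rho|\le r^L$.

Define the variables of mean one
$$X_s=P_s^{-1}\,\mathbf 1\big\{g'_s\ge\bar x_s\sqrt{{\rm Var}\,g'_s}\big\}.$$
We claim that
$$\sum_{s,t}\nu_s^\circ\nu_t^\circ\,|{\rm Cov}(X_s,X_t)|\le\frac1{MN}. \tag{13}$$

Fix $s$ and a plane containing $\mathbf m$ and $s$. We always have $|{\rm Cov}(X_s,X_t)|\le1/P_t$. By (11), the configurations $t$ near the plane contribute at most $e^{-\zeta^2N/2}$. The others satisfy
$$r^2\le1-\eta^2,\qquad r\le\frac{|Y|}{\eta\sqrt N},\qquad\text{where }Y=\frac{\Pi s}{|\Pi s|}\cdot(t-\mathbf m).$$
In particular $|\rho|\le1/2$ for large $L$.

The derivative in $\rho$ of a Gaussian quadrant probability is the density at its corner $(x,x')$. For $|\rho|\le1/2$ this density is at most $\pi^{-1}e^{-(1-|\rho|)(x^2+x'^2)/2}$. With $\bar x\le2\sqrt N$ and the lower bound on $P_s$, we get
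$$|{\rm Cov}(X_s,X_t)|\le18N\,r^Le^{4Nr^L}.$$
For large $L$,
$$4Nr^L\le\frac{4(1-\eta^2)^{L/2-1}}{\eta^2}\,Y^2\le\frac{\delta Y^2}4 .$$
The inequality $z^\alpha\le\alpha^\alpha e^z$, with $z=\delta Y^2/4$ and $\alpha=L/2$, also gives
$$r^L\le\Big(\frac{2L}{\delta\eta^2N}\Big)^{L/2}e^{\delta Y^2/4}\le(k/N)^{L/2}e^{\delta Y^2/4}.$$
Lemma 9 implies $\mathbb E_\nu e^{\delta Y^2/2}\le3$. The left side of (13) is thus at most
$$54N(k/N)^{L/2}+e^{-\zeta^2N/2}.$$

The quantity $(N/k)^{k/A}$ is at least $M$ and at most $e^{N/A}$. It is also at least $\sqrt N$, by concavity of $k\log(N/k)$ on $[A,N/2]$. Hence (13) holds once $A$ is so large that $L\ge12k/A$ and $A\ge8/\zeta^2$.

**Step 4: the distribution and its gain.** Carry out Step 3 for every piece, and set
$$\tilde q=w\sum_i\nu^{i\circ}\le q,\qquad q^g_s=w\sum_i\nu_s^{i\circ}X_s^i,\qquad\pi=\frac{b+(q-\tilde q)+q^g}Z,$$
where $Z$ normalizes $\pi$. By (13) and Minkowski's inequality over the pieces, for any deterministic $f$,
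$$\mathbb E\|q^g-\tilde q\|^2\le\frac1{MN},\qquad\mathbb E\big(f\cdot(q^g-\tilde q)\big)^2\le\frac{\max_s f_s^2}{MN}. \tag{14}$$
No independence between pieces is needed. It follows that $Z=1+O_P((MN)^{-1/2})$ and $\sqrt M\|\pi-p\|=o_P(1)$.

The terms $g\cdot\hat p$ and $g\cdot(p-\tilde q)$ are $O_P(1)$. In $g\cdot q^g$, split $g=g'+g''$ on each piece. Since $g''$ is independent of that piece's $X$, its total contribution has mean absolute value at most $1$. By (12) and the definition of $X$, the contribution of $g'$ is at least $(1-\zeta)\sqrt\tau\;\bar x\cdot q^g$. Using (10), (14) and the mass $\zeta+o(1)$ lost in Steps 2 and 3, we find
$$g\cdot(\pi-\hat p)\ge\sqrt\tau\,\big(G(T)-7\zeta\sqrt N\big)-O_P(1).$$
Together with (9), this yields
$$g\cdot(\pi-\hat p)-|h|\,\|\pi-\hat p\|\ge3\zeta\sqrt{\tau N}-O_P(1).$$
As $\tau N\ge\sqrt N$, the right side is positive with probability $1-o(1)$.

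**Step 5: the value.** Clearly $B(\pi)\ge B(b)-\log Z$. For the entropy, let $f_s=\min\{\log(P_s/q_s),N\}\in[0,N]$ on $E$. Since $q_s^g\le q_s/P_s$, (14) gives
$$S(q^g)\ge f\cdot q^g\ge\sum_s\tilde q_s\log\frac1{q_s}-\frac12\sum_sq_sx_s^2-O_P(\sqrt N).$$
The truncation at $N$ is harmless because $\sum_sq_s(\log(1/q_s)-N)_+\le ne^{-N}$.

We also have $S(q-\tilde q)\ge\sum_s(q_s-\tilde q_s)\log(1/q_s)$. Adding three non-negative vectors of total mass $Z$ lowers the sum of their entropies by at most $Z\log3$. So $S(\pi)$ is at least the bracket in (3), minus $O_P(\sqrt N)$. Hence $F(\pi)\ge\mathcal F(T)-o_P(1)$, and $\pi\in\mathcal C$ with probability $1-o(1)$. ∎

### 4.4 The center of mass, and the proof of Theorem 1

The following deterministic fact is proved in the Appendix.

**Proposition 10.** *For $\Gamma<\infty$ there is $\pi\in\mathcal V$ with $\sum_s|\pi_s-p_s^\Gamma|\le2/n$ and*
$$F(\pi)\ge\max_{\mathcal V}F-C\Big(\frac{MN}n+\frac{\log(MN)}N\Big),$$
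*where $C$ is an absolute constant.*

The lower bound in Theorem 1(i) is Proposition 8. By (8), Proposition 7 then applies to the maximizer of $F$, which gives the upper bound.

Under (4) the error in Proposition 10 is at most $C/A+o(1)$, hence below $\varepsilon/4$ for large $A$. Apply Proposition 7 to that $\pi$, or to $p^{\rm ME}$ if $\Gamma=\infty$. Since $\sqrt M/n\to0$, statement (ii) follows. ∎

## 5 Applications

### 5.1 Fixed smoothness

*Proof of Theorem 2.* Let $\mathcal C=\{S\ge\sigma N\}$. If $MD(\sigma)^2\ge2N$, then
$$\Psi(\mathcal C)\le\max_sg_s-g\cdot\hat p-|h|D(\sigma)\le\sqrt{2N\log2}-\sqrt{2N}+O_P(1).$$
Lemma 6 gives the first implication, with no restriction on $M$.

For the second, use Theorem 1 with $\Gamma=\infty$, accuracy $\varepsilon/3$, and a fixed $k\ge2A/\varepsilon$. Then $\tau$ is a positive constant and (4) holds. Let $p$ attain $D(\sigma)$, and apply Lemma 5 to $(p,0,0)$ with $\theta=\varepsilon/3$. The new state has value at least $\sigma-2\varepsilon/3$ and gain at least $\varepsilon^2\sqrt N/18$. It is $M/\tau$-feasible if $MD(\sigma)^2\le\tau\varepsilon^4N/324$. ∎

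*Proof of Corollary 3.* In both parts the conditional probabilities of each spin are bounded below, so $S(\hat p)$ is extensive. We draw two consequences from (1).

First, suppose that $p'\propto\exp\sum_{|I|\le r}J'_Is_I$ with $\sum J_I'^2=O(N)$, and that $p'$ has the same correlations as $\hat p$ up to order $r$. Keeping only distinct indices in (1) gives $\sum_{|I|\le r}(f\cdot s_I)^2\le CN^r\|f\|^2$. Hence, for every $p$,
$$S(p)\le-p\cdot\log p'=S(p')-(p-\hat p)\cdot\log p'\le S(p')+CN^{(r+1)/2}\|p-\hat p\|. \tag{15}$$

Second, suppose that $(p-\hat p)\cdot s_I$ vanishes unless $I$ contains one of $O(N)$ given sets of size $r'$. The probability that $j$ random indices cover a given such set is at most $j(j-1)\cdots(j-r'+1)N^{-r'}$. Hence
$$\|p-\hat p\|^2\le C\,\xi^{(r')}(1)\,N^{1-r'}. \tag{16}$$

(a) The upper bound follows from (15) with $p'=\hat p$ and the first implication of Theorem 2.

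For the lower bound, select greedily a linear number of sets $I$ with $|I|=r$ and $|J_I|\ge1/C_0$, such that no interaction meets two of them. Given the other spins, these blocks are independent and their probabilities are bounded below. The coefficient of $s_I$ in the logarithm of the law of block $I$ is $J_I$.

Add $-\alpha\,{\rm sign}(J_I)\,s_I$ to the conditional law of each block. The derivative of its entropy at $\alpha=0$ is $2^r|J_I|$, and the second derivative is bounded. A small constant $\alpha$ therefore produces a distribution $p$ with $S(p)\ge S(\hat p)+c'N$. Correlations that contain no complete block are unchanged, so (16) holds with $r'=r$. Theorem 2 with a small enough $\varepsilon$ concludes.

(b) Let $p'$ be the product over clusters of their ME distributions of order $r$. It has the correlations of $\hat p$ up to order $r$, and $S(p')=S_r$. On each cluster ${\rm KL}(\hat p\|p')\le C_0\log2$, so the cluster probabilities of $p'$ are bounded below and its couplings are bounded. Thus (15) gives $S_{\rm ME}\le S_r+o(N)$ for $M\gg N^r$.

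A correlation can differ between $p'$ and $\hat p$ only if it contains $r+1$ spins of one cluster. By (16), $M\|p'-\hat p\|^2=o(N)$ for $M\ll N^{r+1}$. Theorem 2 gives the matching lower bound. ∎

### 5.2 Independent spins: proof of Theorem 4

Here $1\ll\kappa\ll\sqrt N$, the $c_j$ are Poisson weights of mean $\kappa$, and $\log M=O(\kappa+\log N)$. For $k=\lfloor\kappa/2\rfloor$, conditions (4) eventually hold for every $A$, and $\tau\to1$. We may therefore use Theorem 1 with arbitrarily small $\varepsilon$.

**Distances.** Write $K=\prod_i(1-\beta+\beta s_it_i)$, where $\beta=(1-e^{-1/\ell})/2$. Then $N\beta=\kappa+o(1)$ and $N\beta^2\to0$. Let $\mu_z$ be the product measure with magnetization $z$, so that $\hat p=\mu_m$. The scalar products are
$$Q(z,z')=\mu_z\cdot K\mu_{z'}=(1-\beta+\beta zz')^N\sim e^{-\kappa(1-zz')}.$$
A direct expansion gives
$$\Big\|\frac{\mu_z}{Q(z,m)}-\frac{\mu_m}{Q(m,m)}\Big\|^2=\frac1{Q(m,m)}\Big[\Big(1+\frac{\beta(1-\beta)(z-m)^2}{(1-\beta+\beta zm)^2}\Big)^N-1\Big]. \tag{17}$$

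Given $y\ge0$, choose $z$ with $Q(z,m)=e^yQ(m,m)$. Then $z-m=(1+o(1))\,y/(\kappa m)$. Since $\|U\|^2=Q(0,0)=o(R_0)$, (17) yields
$$\|(1-e^{-y})U+e^{-y}\mu_z-\hat p\|^2=(y^2+o(1))R_0. \tag{18}$$

Conversely, for any distribution $p$ and bounded $y$,
$$\|p-\hat p\|^2=y^2R_0\quad\Longrightarrow\quad p(\Omega_1)\ge e^{-y}-o(1). \tag{19}$$
To see this, let $\psi_z=K\mu_z/Q(z,m)$, so that $\hat p\cdot\psi_z=1$ for all $z$. Write $\psi_m=e^Y$, and let $\psi'$ be the derivative in $z$ at $m$. Uniformly in $s$,
$$Y=\kappa m(\bar s-m)+o(1),\qquad m\psi'=e^Y(Y+o(1)).$$
Cauchy–Schwarz gives $|p\cdot\psi_m-1|\le\|p-\hat p\|/\sqrt{Q(m,m)}=o(1)$. With (17) in the limit $z\to m$, it also gives $|m\,p\cdot\psi'|\le y+o(1)$. So the function
$$(1+y)\psi_m-m\psi'=e^Y\big(1+y-Y+o(1)\big)$$
has mean at least $1-o(1)$ under $p$. It is at most $e^y+o(1)$ everywhere, and at most $o(1)$ outside $\Omega_1$. This proves (19).

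**Reduction to (6).** Take a sequence of $M$-feasible states. Define $y=\|p-\hat p\|/\sqrt{R_0}$, which is bounded because $G\le2\sqrt N$. Put
$$w_b=b(\Omega_1^c),\qquad w_0=q(\Omega_1^c),\qquad w_1=p(\Omega_1).$$
Let $\sqrt N\,w_0x_0$ and $\sqrt N\,w_1x_1$ be the contributions of $\Omega_1^c$ and $\Omega_1$ to the gain.

We have $|\Omega_1|=e^{N\sigma_1+o(N)}$. By Cauchy–Schwarz and (2), on each of the two regions,
$$Nw_ix_i^2\le\sum q_sx_s^2\le2Nw_i\sigma_i+o(N).$$
Also $S(b)+S(q)\le N(\sigma_0-\Delta w_1)+o(N)$. Since $U(\Omega_1)\to0$, Jensen's inequality gives $B(b)\le(1-o(1))\log w_b+o(1)$. With (19), every limit point of $(w_b,w_i,w_ix_i,y)$ is thus feasible in (6). Its value is at least the upper limit of $\mathcal F(T)$ along the subsequence.

Conversely, take a feasible point of (6), and choose $z$ as in (18) with $e^{-y}$ replaced by $w_1$. Let $b=w_bU$ and $q=w_0U+w_1\mu_z$. Set $x_s=(1-o(1))x_1\sqrt N$ on $\Omega_1$, set $x_s=(1-o(1))x_0\sqrt N$ where $|\bar s|\le\kappa^{-1/2}$, and set $x_s=0$ elsewhere. Condition (2) holds if the $o(1)$ terms vanish slowly enough. This state has the required value up to $o(1)$, and by (18) it is feasible up to $o(\sqrt N)$. Lemma 5 removes the defect.

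Hence $\Phi(M)$ converges to the maximum of (6), and the limit points of nearly optimal states are maximizers.

**Uniqueness.** Suppose that $w_1>e^{-y}$ at a maximizer. Remove a small mass $\alpha$ from $w_1$. Give a part $\alpha\sqrt{\sigma_1/\sigma_0}$ of it to $w_0$, carrying the same gain $\alpha x_1$, and give the rest to $w_b$. The constraints are preserved and $w_b$ increases. The quadratic cost grows by at most $\alpha(\sqrt{\sigma_0\sigma_1}-\sigma_1)<\alpha\Delta$. The value increases, a contradiction.

So $w_1=e^{-y}$ at every maximizer. The last constraint is also an equality, since otherwise $y$ could be increased. Finally, the problem is concave in $(w_b,w_i,w_ix_i,y)$. The midpoint of two maximizers with different $y$ would be a maximizer with $w_1>e^{-y}$, so $y$ is unique.

Both bounds on $\sqrt{MR/N}$ in Theorem 1(ii) therefore tend to $\sqrt a\,y$. Taking $u=\mathbf 1_{\Omega_1}$ gives the limit of $p^\Gamma(\Omega_1)$.

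**The two extreme biases.** For $\lambda=0$ we must minimize
$$w_1+w_0=e^{-y}+\frac{\big(\sqrt a\,y-\sqrt{2\sigma_1}\,e^{-y}\big)_+}{\sqrt{2\sigma_0}} .$$
This function decreases until the positive part appears, at $y_1=W(\sqrt{2\sigma_1/a})$. Beyond that point it agrees with a convex function minimized at $y_2=\log(c/\sqrt a)$, where $c=\sqrt{2\sigma_0}-\sqrt{2\sigma_1}$. This gives (7).

For $\lambda=1$, Cauchy–Schwarz bounds (6) by $\sigma_0-\Delta e^{-y}-ay^2/2$, which is maximal at $y_\infty=W(\Delta/a)$. The bound is attained with $w_b=0$ and $x_0=x_1=\sqrt a\,y_\infty$. This choice is allowed because $ay_\infty^2=\Delta y_\infty e^{-y_\infty}\le\Delta/e\le2\sigma_1$.

We always have $y_\infty>y_2$. For $y_2>0$ this is equivalent to $y_2e^{-y_2}<\Delta/c^2$, which holds since $\Delta/c^2\ge1/2$. The sign of $y_\infty-\max(y_1,y_2)$ is therefore that of $\Delta/a-\sqrt{2\sigma_1/a}$, which changes at $a_*$. ∎

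## 6 Conclusion

Within the range (4), learning from correlated Gaussian observables is governed by a balance between the distance (1) and an entropic cost of random energy type. Smoothness can lower the number of observables from exponential to polynomial, with an exponent set by the order of the interactions in the target. For independent spins a phase transition survives. For the target used in [2], the expectation that the entropic bias helps with smooth observables is confirmed above an explicit threshold and fails below it.

Some cases remain outside our results. For a fixed $\xi$ we obtain the order of the threshold but not its constant. We do not cover uncorrelated observables with $\log M$ comparable to the entropy of the target, which is the regime analyzed in [2]. We have also assumed exact measurements and Gaussian observables. It would be valuable to know whether the same program describes the random threshold functions used for neural data [5].

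## Appendix: proof of Proposition 10

Let $p^*$ maximize $F$ on $\mathcal V$. Its entries are positive, and we use the coordinates $z_s=p_s/p_s^*$. Stationarity at $p^*$ gives, for all $p\in\mathcal V$,
$$\Gamma\,[S(p)-S(p^*)]=n-\sum_sz_s-\Gamma\,{\rm KL}(p\|p^*). \tag{20}$$

The constraints, normalization included, have rank $d\le M+1$. Keep $d$ independent ones and choose a set $J$ of $d$ columns with determinant of largest modulus. By Cramer's rule the constraints become
$$Y(z):=(z-1)_J+\mathsf D\,(z-1)_{J^c}=0,$$
where all entries of $\mathsf D$ have modulus at most one.

As in [8, 9], let the $z_s$ be independent standard exponential variables. Then $Y$ is centered, its coordinates have variance at most $n$, and it has a log-concave density $\varphi\le1$. By Jensen's inequality, $\log\varphi(0)$ is at least minus the differential entropy of $Y$. Hence
$$\varphi(0)=\int_{\mathcal V}e^{-\sum_sz_s}\,dz_{J^c}\ge(2\pi en)^{-d/2}.$$

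Shifting $z_s$ by $z_*$ shows that the part of this integral with $z_s>z_*$ equals $e^{-z_*}$ times a value of $\varphi$. It is thus at most $e^{-z_*}$. Take $z_*=\frac d2\log(2\pi en)+\log(2n)=O(MN)$. At least half of the integral then comes from the region $\max_sz_s\le z_*$, where ${\rm KL}(p\|p^*)\le\log z_*$. By (20),
$$\log\int_{\mathcal V}e^{\Gamma[S(p)-S(p^*)]}\,dz_{J^c}\ge n-CMN-\Gamma\log z_* .$$

The left side equals the differential entropy of the biased measure plus its average of $\Gamma[S-S(p^*)]$. Entropy is subadditive, a positive variable of mean $\bar z$ has entropy at most $1+\log\bar z$, and $S$ is concave. Therefore
$$\sum_{s\notin J}\log\frac{p_s^\Gamma}{p_s^*}+\Gamma\,[S(p^\Gamma)-S(p^*)]\ge-CMN-\Gamma\log z_* .$$
The expression on the left is concave in $p^\Gamma$ and vanishes at $p^*$. The same bound thus holds for $\pi=(1-1/n)p^\Gamma+p^*/n$. For this $\pi$, each omitted term with $s\in J$ is at least $-\log n$. Restoring these terms and dividing by $n+\Gamma N$ gives the claim. ∎

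## References

1. E. T. Jaynes, Information theory and statistical mechanics, Phys. Rev. 106, 620 (1957).
2. T. Obuchi, S. Cocco, R. Monasson, Learning probabilities from random observables in high dimensions: the maximum entropy distribution and others, J. Stat. Phys. 161, 598 (2015).
3. T. Obuchi, R. Monasson, Learning probability distributions from smooth observables and the maximum entropy principle: some remarks, J. Phys. Conf. Ser. 638, 012018 (2015).
4. U. Ferrari, T. Obuchi, T. Mora, Random versus maximum entropy models of neural population activity, arXiv:1612.02807.
5. O. Maoz, G. Tkačik, M. S. Esteki, R. Kiani, E. Schneidman, Learning probabilistic neural representations with randomly connected circuits, Proc. Natl. Acad. Sci. 117 (2020).
6. Y. Gordon, On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$, Lecture Notes in Math. 1317 (1988).
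7. C. Thrampoulidis, S. Oymak, B. Hassibi, The Gaussian min-max theorem in the presence of convexity, arXiv:1408.4837.
8. A. Barvinok, J. A. Hartigan, Maximum entropy Gaussian approximations for the number of integer points and volumes of polytopes, Adv. Appl. Math. 45 (2010).
9. A. Barvinok, M. Rudelson, A quick estimate for the volume of a polyhedron, arXiv:2112.06322.
10. B. Derrida, Random-energy model: an exactly solvable model of disordered systems, Phys. Rev. B 24, 2613 (1981).
11. A. Rahimi, B. Recht, Weighted sums of random kitchen sinks, NIPS (2008).
12. B. Ghorbani, S. Mei, T. Misiakiewicz, A. Montanari, Linearized two-layers neural networks in high dimension, Ann. Statist. 49 (2021).
13. T. Austin, Multi-variate correlation and mixtures of product measures, Kybernetika 56 (2020).
14. R. Eldan, Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation, Probab. Theory Relat. Fields 176 (2020).
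15. E. Subag, The geometry of the Gibbs measure of pure spherical spin glasses, Invent. Math. 210 (2017).
16. I. Csiszár, I-divergence geometry of probability distributions and minimization problems, Ann. Probab. 3, 146 (1975).
17. E. Schneidman, S. Still, M. J. Berry, W. Bialek, Network information and connected correlations, Phys. Rev. Lett. 91, 238701 (2003).
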